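# Radius versus Bandwidth for One-Round Ruling Sets on a Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the ruling sets that a congested clique can compute in a single round. As in the work of Hegeman, Pemmaraju and Sardeshmukh, the nodes must learn the entire ruling set. We allow shared randomness. We prove that a one-round algorithm with $b$-bit messages that finds a $t$-ruling set with constant probability has $t=\Omega(\log n/\log(b\log n))$, even if only one node has to learn the set. Thus every constant radius needs polynomial bandwidth, and polylogarithmic bandwidth forces radius $\Omega(\log n/\log\log n)$. For $\log^3 n\le b\le n$, a sampling algorithm matches the bound on $t$ up to a constant factor. By contrast, two rounds with $O(\log^3 n)$-bit messages yield a 3-ruling set with high probability.

## 1 Introduction

In the *congested clique*, $n$ nodes communicate in synchronous rounds, and each node may send a short message to every other node in each round. The input is a graph $G$ on these nodes, and each node starts out knowing its own neighbors. A *$t$-ruling set* of $G$ is an independent set that has a member within $t$ hops of every node. We call $t$ the *radius*. Radius 1 gives a maximal independent set (MIS), and the problem gets easier as $t$ grows.

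Berns et al. [7] computed 2-ruling sets in an expected $O(\log\log n)$ rounds and applied them to metric facility location. Hegeman, Pemmaraju and Sardeshmukh [10] reduced the time to $O(\log\log\log n)$ rounds by splitting the nodes into degree classes and sampling each class at its own rate. Cambus et al. [8] later reached $O(1)$ rounds. It remains to ask whether interaction is needed at all. Can one round suffice, perhaps with a larger radius or somewhat longer messages?

In [10], every node must learn the whole ruling set. Under this requirement, a one-round algorithm is a *distributed sketch*: each node summarizes its neighborhood, and a receiver computes the answer from the summaries. Sketches are powerful because each edge is seen by both endpoints. Polylogarithmic sketches suffice for spanning forests [1] and even for $(\Delta+1)$-coloring [3].

The closest earlier lower bounds concern MIS. Assadi, Kol and Oshman [5] showed that MIS needs sketches of nearly $\sqrt n$ bits, and Assadi, Kol and Zhang [6] proved bounds for several rounds of broadcasts. These results are for radius 1. Larger radii pose a new obstacle: as Konrad et al. [12] observe, two parties who split the nodes can choose a 2-ruling set without communicating. The streaming lower bounds of Assadi and Dudeja [4] for larger radii require the chosen nodes to be far apart as well. We know of no earlier sketching lower bound for $t$-ruling sets with $t\ge2$.

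### 1.1 Main Results

All results allow shared randomness and require the entire set to be output.

- **Lower bound (Theorem 1).** For large $n$, if $(b\lceil\log n\rceil)^{1400t}\le n$, then every one-round $t$-ruling set algorithm with $b$-bit messages has an input on which it succeeds with probability at most $4/n$. Messages may be arbitrary functions of the neighborhoods, and only one node needs to produce the output.

- **Matching algorithm (Theorem 2).** One round with $O(n^{1/t}\log^2 n)$-bit messages yields a $t$-ruling set with high probability. Hence, for $\log^3 n\le b\le n$, the best one-round radius is $\Theta(\log n/\log b)$.

- **A second round (Theorem 3).** Two rounds with $O(\log^3 n)$-bit messages yield a 3-ruling set with high probability.

The lower bound is the main contribution. It holds in the model of [10], with no restriction to broadcasts. It shows that the algorithms of [8, 10] cannot be brought down to one round, even if radius 2 is relaxed to $o(\log n/\log\log n)$ and the bandwidth is raised to any polylogarithm. In comparison, one streaming pass with $\tilde O(n)$ space achieves radius $O(\log\log n)$ [4, 12], although our receiver also gets $\tilde O(n)$ bits.

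Two ideas in the proof come from [2, 5, 6]. Important edges are hidden among edges that a node cannot tell apart from them, and many instances share a set of nodes too small to say much about any one instance. For radius $t$, the shared nodes must be more than $t$ hops from the nodes to be ruled. The uncertainty that they supply therefore has to pass through about $t$ layers of nodes that all send messages. We show that it does so even when consecutive layers differ in size by only a factor $\mathrm{poly}(b\log n)$.

### 1.2 Technical Preliminaries

*Congested clique model.* The nodes have identifiers $[n]=\{1,\dots,n\}$, and each knows the identifiers of its neighbors in $G$. With *bandwidth* $b$, each ordered pair of nodes carries one $b$-bit message per round. Local computation is unrestricted. An algorithm succeeds if all nodes output the same $t$-ruling set.

*Probabilistic tools.* We use the Chernoff, Hoeffding and Pinsker inequalities. The *distance* between two distributions means total variation distance. Hoeffding's inequality and a union bound give the following.

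**Sampling fact.** Consider a finite nonempty collection of $\{0,1\}$-valued functions on a set of at most $n$ points. If $2ne^{-2\gamma^2r}<1$, then some $r$ of the functions, with repetitions allowed, have an average that is within $\gamma$ of the average of the whole collection at every point.

*General notation.* We write $\log$ for $\log_2$, $G[S]$ for an induced subgraph, and $N[v]$ for the closed neighborhood of $v$ in $G$. "With high probability" (w.h.p.) means with probability at least $1-1/n$. Throughout, $n$ exceeds a sufficiently large absolute constant.

## 2 A Lower Bound for Ruling Sets in One Round

Let $\ell=\lceil\log n\rceil$ and $B=b\ell$, and assume $B^{1400t}\le n$. Put
$$T=t+3,\qquad k=24b,\qquad Q=B^3,\qquad \varepsilon=B^{-2},\qquad \Lambda=B^{12}.$$
Then $T\le B$ and $2k+2\le B$, and $B$ is as large as any absolute constant that we need.

Node $n$ will be the receiver. Once the random coins are fixed, a node with identifier $u$ and neighbor set $X$ sends it a message $M(u,X)\in\{0,1\}^b$. We extend $M$ arbitrarily to all $u\in[n]$ and $X\subseteq[n]$. Sections 2.1–2.5 apply to every such function $M$.

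The hard input consists of many random *gadgets*, each of which must contribute a vertex to the ruling set. We will show that the receiver cannot be sure that its choices are independent. After describing the gadget, we proceed in four steps.

1. We define *safe* edges, whose presence is concealed by a tree of other random edges.
2. We show that the remaining edges are sparse between any two moderately large vertex sets in adjacent parts of the gadget. The density bound worsens only additively from one layer to the next.
3. We deduce that, for any fixed and not too small set of identifiers, a typical gadget has no vertex for which the messages rule out many of them as an extra neighbor.
4. We show that, among many gadgets, every choice of one vertex per gadget is likely to contain a pair that might be adjacent.

### 2.1 The Gadget

We first build a graph $F$, the *skeleton*, with levels $L_0,\dots,L_T$. Level $L_0$ is a single vertex, the *tip*. The other levels are filled in by stages $i=0,1,\dots,t$. Stage $i$ adds vertices only to levels above $i$, so $L_i$ is complete when that stage begins.

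> **Stage $i$.** Let $g_i=|L_i|$ and $m_i=B^{20}g_i$.
>
> 1. Create $m_i-g_i$ vertices at level $i+2$. Together with $L_i$ they form the *root class* $P_i$.
> 2. Take a complete $Q$-ary tree of depth $T-i$ whose root stands for $P_i$. For each tree node at depth $d\ge1$, create a *class* of $m_iQ^d$ vertices at level $i+d$.
> 3. Join each non-root class completely to its parent class.

We call $L_T$ the *hub*. The skeleton has the following properties.

(i) Every edge joins consecutive levels. The leaf classes lie in the hub, and all other classes are disjoint from it. In particular, root classes and depth-one classes avoid the hub.

(ii) The classes of stage $i$ together induce exactly the edges of stage $i$. Indeed, $L_i$ is independent, earlier edges do not touch vertices created in stage $i$, and each later edge has an endpoint created later.

(iii) $|L_j|\le B^{27j}$, so $F$ has at most $\Gamma:=B^{28T}$ vertices. This follows by induction from $|L_j|\le\sum_{i<j}2B^{6(j-i)+20}B^{27i}$.

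A *gadget* assigns an independent uniform *label* $\sigma(w)\in[n]$ to each vertex of $F$, and an independent fair bit $x_e$ to each edge. Labels will serve as identifiers, and the edges with bit 1 will be present in $G$. For now, labels may collide. Each vertex $w$ outside the hub sends
$$M_w=M\bigl(\sigma(w),\{\sigma(y):x_{wy}=1\}\bigr).$$
Let $\pi$ be the list of these messages, and let $\mu^\sigma$ be its distribution given $\sigma$. We ignore the messages of the hub until Section 2.6.

For a vertex $v$ of level at most $t$ and $u\in[n]$, let $\mu^\sigma_{v,u}$ be the distribution of $\pi$ when $u$ is added to the set in $M_v$. Given $(\sigma,\pi)$, we say that $v$ **excludes** $u$ if
$$\mu^\sigma_{v,u}(\pi)<\mu^\sigma(\pi)/(8Q).$$

### 2.2 Masking Step

Fix $\sigma$ throughout this subsection. Let $w$ be outside the hub, let $y$ be a skeleton neighbor of $w$, and let $D$ be a set of other skeleton neighbors. Choose a uniformly random subset $D'\subseteq D$, and consider the *observation*
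$$\bigl(D',\ M_w,\ (x_{wz})_{z\notin D'\cup\{y\}}\bigr).$$
We say that $D$ **masks** $y$ at $w$ if the distributions of this observation given $x_{wy}=0$ and given $x_{wy}=1$ are at distance at most $1/2$. By convention, a set does not mask its own members.

**Lemma 1.** *If $A$ is a set of $k+1$ skeleton neighbors of $w$, then at least half of the vertices $y\in A$ are masked at $w$ by $A\setminus\{y\}$.*

*Proof.* For every $A'\subseteq A$, independence of the bits gives
$$\sum_{y\in A'}I\bigl(x_{wy};M_w\mid (x_{wz})_{z\notin A'}\bigr)\le b.$$
Let $I_y$ be the mutual information between $x_{wy}$ and the observation for $D=A\setminus\{y\}$. Averaging over a uniform $A'$ gives $\sum_{y\in A}I_y\le2b$. If $y$ is not masked, each of the two conditional distributions is at distance more than $1/4$ from their average. Pinsker's inequality then gives $I_y>1/(8\ln2)>1/6$. So fewer than $12b=k/2$ vertices are not masked. ∎

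Each skeleton edge belongs to one stage. Write it as $yw$, where the class of $y$ is the parent of the class of $w$. We define **safe** edges recursively, starting from the leaves.

- If $w$ is in the hub, then $yw$ is safe.
- Otherwise, a *decoy set* for $w$ consists of $k$ vertices $z$, from distinct children of the class of $w$, such that every edge $wz$ is safe. The edge $yw$ is safe if some decoy set masks $y$ at $w$.

The remaining edges are **exposed**. These notions depend on $\sigma$ but not on the bits.

**Lemma 2.** *Let $v\in L_i$ with $i\le t$. Let $A$ consist of vertices $z$ from distinct depth-one classes of stage $i$, with every edge $vz$ safe. Then $\pi$ can be generated by drawing the bits at $v$, choosing $D\subseteq A$ uniformly and independently, and applying a randomized map to*
$$\bigl(D,\ M_v,\ (x_{vz})_{z\notin D}\bigr).$$
*The same map works for $\mu^\sigma$ and for every $\mu^\sigma_{v,u}$.*

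*Proof.* For each safe edge $yw$ of stage $i$, we define a vertex set $W(yw)$ and a *record* $O(yw)$. If $w$ is in the hub, both are empty. Otherwise, fix a decoy set $D_0$ that masks $y$, and put
$$W(yw)=\{w\}\cup\bigcup_{z\in D_0}W(wz),\qquad O(yw)=\Bigl(M_w,\ (x_{wz})_{z\notin D_0\cup\{y\}},\ (O(wz))_{z\in D_0}\Bigr).$$
The record is a function of the bits on edges that touch $W(yw)$.

Consider safe edges $wz$ that go from one vertex $w$ to distinct child classes. By (ii), no skeleton edge touches two of the sets $W(wz)$, and the only edge at $w$ that can touch $W(wz)$ is $wz$. Thus, given the bits at $w$, the records $O(wz)$ are independent, and the distribution of each depends only on $x_{wz}$.

Suppose that the two distributions $\nu_0,\nu_1$ of such a record are at distance at most $1/2$. Then $\nu_c=(\nu+\nu_c')/2$ for some distributions $\nu,\nu'_0,\nu'_1$. We can therefore generate the record by tossing a fair coin. On heads we sample from $\nu$ without reading $x_{wz}$, and on tails we read the bit.

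It follows by induction from the leaves that the two distributions of every record are at distance at most $1/2$. Empty records have distance 0. For the inductive step, let $D'\subseteq D_0$ be the set of decoys whose coins show heads. Then $O(yw)$ is a randomized function of the observation in the definition of masking, which proves the bound.

Finally, apply the same simulation to the edges $vz$ with $z\in A$, and let $D$ be the set of heads. The records supply the messages of all vertices in the sets $W(vz)$. Consider any remaining non-hub vertex other than $v$. Its bits toward these sets appear in the records, and its bit toward $v$, if any, is given. All its other bits are independent of the records and of the bits at $v$, so they can be sampled afresh, once per edge. This generates $\pi$. The procedure only copies $M_v$, so it is unchanged when $u$ is added to the input of $v$. ∎

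### 2.3 Sparsity of Exposed Edges

We first show that a short list of decoy sets does nearly all the masking that a vertex needs. The argument follows the fingerprint idea of Kleitman and Winston [11]. For a list $\mathcal D$ of sets of skeleton neighbors of $w$, let $Y_w(\mathcal D)$ be the set of skeleton neighbors that no member of $\mathcal D$ masks at $w$.

**Lemma 3.** *Fix $\sigma$. Let $C$ be a non-root class with children $C_1,\dots,C_Q$, and let $w\in C$. There is a list $\mathcal D_w$ of at most $B^4$ decoy sets for $w$ such that, for all but at most $\varepsilon Q$ indices $a$, every edge from $w$ to $C_a\cap Y_w(\mathcal D_w)$ is exposed.*

*Proof.* Start with the empty list $\mathcal D$. Let $A_a$ be the set of $z\in C_a\cap Y_w(\mathcal D)$ for which $wz$ is safe. We use the potential
$$\Psi=\sum_{a=1}^Q\ \sum_{j=1}^{|A_a|}\frac1j,$$
which is initially at most $Q(1+\ln n)\le B^4$. Removing a fraction $f$ of $A_a$ lowers $\Psi$ by at least $f$.

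Suppose that $q>\varepsilon Q=B$ of the sets $A_a$ are nonempty. Choose a random ordered sequence of $k+1$ distinct nonempty sets, and a uniform vertex from each. By symmetry and Lemma 1, the first $k$ vertices mask the last with probability at least $1/2$. Hence some decoy set masks, on average, at least half of each of the other $q-k$ nonempty sets. Adding it to $\mathcal D$ lowers $\Psi$ by at least $(q-k)/2\ge B/4$. This can happen at most $4B^3\le B^4$ times. ∎

Put $\delta_j=4\varepsilon(T-j)$, and note that $\delta_j\le4/B$. Let $C$ be a non-root class at level $j$, and let $U\subseteq C$. A vertex of the parent class is **heavy** for $U$ if more than $\delta_j|U|$ of its edges to $U$ are exposed. We call $\sigma$ *balanced* if, for every non-root class $C$ and every $U\subseteq C$ with $|U|\ge\Lambda/\varepsilon$, fewer than $\Lambda$ vertices are heavy for $U$.

**Lemma 4.** *The labeling $\sigma$ is balanced with probability at least $1-n^{-3}$.*

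*Proof.* Let $C$ be a class at level $j<T$ with parent $P$ and children $C_1,\dots,C_Q$. Put $S=P\cup C_1\cup\dots\cup C_Q$ and $r=B^5$. A *test set* for $C$ is a set of the form
$$X=\{y\in S:\ y\in Y_{w_l}(\mathcal D_l)\text{ for at least }(\delta_j-\varepsilon)r\text{ indices }l\in[r]\},$$
where $w_1,\dots,w_r\in C$ and each $\mathcal D_l$ is an arbitrary list of at most $B^4$ subsets of $S$ of size $k$. There are at most $\bigl(n(n^k+1)^{B^4}\bigr)^r\le2^{B^{11}}$ test sets.

We claim that, with probability at least $1-n^{-3}$, every test set of every such class satisfies
$$|X\cap P|\ge\Lambda\quad\Longrightarrow\quad |X\cap C_a|\ge\Lambda/\varepsilon\ \text{ for all }a.\tag{1}$$
Apply a uniformly random permutation to the labels within $S$. This preserves the distribution of $\sigma$. Every vertex of $C$ is adjacent in $F$ to all of $S$, and its message depends only on labels. So the masking relation, and hence the family of test sets, is carried along by the permutation. Each test set becomes a uniformly random subset of $S$ of its size.

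For such a random set $X$, fix $a$ and condition on $s=|X\cap(P\cup C_a)|$. A violation of (1) at $a$ forces $|X\cap P|\ge h:=\lceil\max(\Lambda,\varepsilon s/2)\rceil$. Since $|P|/|C_a|=B^{-6}$, this has probability at most
$$\binom sh B^{-6h}\le(2eB^{-4})^h\le2^{-\Lambda}.$$
The union bound gives total failure probability at most $nQ\,2^{B^{11}-B^{12}}\le n^{-3}$, proving the claim.

Now assume (1). We prove the balance condition by downward induction on the level. It holds for classes in the hub, since their edges are all safe. Let $C$ be as above, and suppose that at least $\Lambda$ vertices of $P$ are heavy for some $U\subseteq C$ with $|U|\ge\Lambda/\varepsilon$.

For $y\in S$, let $f(y)$ be the fraction of $w\in U$ with $y\in Y_w(\mathcal D_w)$, using the lists of Lemma 3. If $y\in P$ and $yw$ is exposed, then $y\in Y_w(\mathcal D_w)$. Hence $f(y)>\delta_j$ for every heavy $y$. The sampling fact with $\gamma=\varepsilon$ now gives a test set $X$ that contains all the heavy vertices and on which $f\ge\delta_j-2\varepsilon$.

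By averaging, some index $a$ is exceptional in Lemma 3 for at most $\varepsilon|U|$ vertices $w\in U$. Put $U'=X\cap C_a$. By (1), $|U'|\ge\Lambda/\varepsilon$. Every vertex of $U'$ has at least
$$(\delta_j-3\varepsilon)|U|=(\delta_{j+1}+\varepsilon)|U|$$
exposed edges to $U$. By induction, however, fewer than $\Lambda\le\varepsilon|U|$ vertices of $C$ are heavy for $U'$. So there are fewer than $(\delta_{j+1}+\varepsilon)|U||U'|$ exposed edges between $U$ and $U'$, a contradiction. ∎

Call a labeling of the hub **typical** if, conditioned on it, $\sigma$ is balanced with probability at least $1-n^{-2}$. By Markov's inequality, the hub labeling is typical with probability at least $1-1/n$. In the next two subsections, all probabilities are conditioned on a fixed typical hub labeling.

### 2.4 Hiding an Extra Neighbor

Fix $i\le t$ and a set $Z\subseteq[n]$ with $|Z|\ge\varepsilon n/g_i$. Let $C_1,\dots,C_Q$ be the depth-one classes of stage $i$, and put $U_a=\{z\in C_a:\sigma(z)\in Z\}$. Let $\mathcal E$ be the event that every $U_a$ is nonempty and no vertex of $L_i$ is heavy for any $U_a$. This event depends only on $\sigma$.

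**Lemma 5.** $\Pr[\mathcal E]\ge1-\varepsilon/2$.

*Proof.* Each $|U_a|$ is binomial with mean at least $B^{21}$. So, except with probability $n^{-2}$, all of them are at least $B^{14}=\Lambda/\varepsilon$. If $\sigma$ is also balanced, fewer than $Q\Lambda$ vertices of $P_i$ are heavy for some $U_a$.

Permuting the labels within $P_i$ changes neither the hub labels nor the sets $U_a$. By (ii), it does not change which stage-$i$ edges below the depth-one classes are safe. It therefore just permutes the heavy vertices. Given their number, the heavy vertices thus form a uniformly random subset of $P_i$. If there are fewer than $Q\Lambda$ of them, they meet $L_i$ with probability at most $Q\Lambda g_i/m_i=B^{-5}$. Finally, $2n^{-2}+B^{-5}\le\varepsilon/2$. ∎

The receiver may choose any vertex of $L_i$ after seeing the messages. We therefore need a very small failure probability for each vertex.

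**Lemma 6.** *For each $v\in L_i$, the probability that $\mathcal E$ holds and $v$ excludes more than $|Z|/5$ elements of $Z$ is at most $n^{-2}$.*

*Proof.* We work on the event that every $U_a$ is nonempty. Choose $z_a\in U_a$ uniformly for each $a$, and choose $J\subseteq[Q]$ uniformly, all independently. Let
$$D=\{a\in J: vz_a\text{ is safe}\}.$$
By Lemma 2, we may generate $\pi$ from these choices, $\sigma$, $M_v$, and the bits at $v$ other than $x_{vz_a}$ for $a\in D$. We refer to $x_{vz_a}$ as *bit $a$*.

Consider any $E=\{a_1<\dots<a_s\}\subseteq[Q]$ and $0\le j\le s$. Let $\Omega^E_j$ consist of $M_v$ and all bits at $v$ except bits $a_1,\dots,a_j$. Let $c_j\ge1$ count the settings of these $j$ bits that give the observed message. Let $c_j(u)$ count the settings that give this message when $u$ is added to the input of $v$. Then
$$\rho^E_j(u)=c_j(u)/c_j$$
is the likelihood ratio of $\Omega^E_j$ with and without the extra neighbor $u$.

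Call $E$ *good* if, for some $j<s$, we have $\rho^E_j(u)\ge1/4$ for at least $19/20$ of the elements $u\in Z$. Call step $j\in[s]$ *skewed* if bit $a_j$ equals 1 in less than $1/5$ of the settings counted by $c_j$. The two notions are linked as follows:
$$\text{if bit }a_j\text{ is }0,\text{ then step }j\text{ is skewed exactly when }\rho^E_{j-1}(\sigma(z_{a_j}))<1/4.\tag{2}$$
Indeed, in that case the consistent settings with bit $a_j$ equal to 0 and to 1 number $c_{j-1}$ and $c_{j-1}(\sigma(z_{a_j}))$, respectively.

*(a) The set $D$ has few skewed steps.* Fix $\sigma$, the vertices $z_a$, the set $J$, and the bits at $v$ outside $D$. The $s=|D|$ remaining bits are uniform. For one possible message, let $\nu$ be the uniform distribution on the settings that produce it. Reveal a setting in the order $a_s,\dots,a_1$, and let $q$ be the conditional probability under $\nu$ that the next bit is 1. The quantity $\sqrt{q/2}+\sqrt{(1-q)/2}$ is always at most 1, and it is less than $0.95$ at a skewed step. Write $\mathrm{sk}(x)$ for the number of skewed steps of setting $x$. Induction on the number of unrevealed bits gives
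$$\sum_{x\in\operatorname{supp}\nu}\sqrt{\nu(x)2^{-s}}\;0.95^{-\mathrm{sk}(x)}\le1.$$
On the support we have $\nu(x)\ge2^{-s}$. Summing over messages therefore gives $\mathbf E[0.95^{-\mathrm{sk}}]\le2^b$. So $D$ has $Q/200$ or more skewed steps with probability at most $2^b\,0.95^{Q/200}=e^{-\Omega(Q)}$.

*(b) A fixed set that is not good has many skewed steps.* Fix $E$. Condition on the sets $U_a$, the vertices $z_a$, the set $J$ and the bits at $v$, and suppose that at least $Q/5$ bits of $E$ are 0. Condition also on all labels except those of the vertices $z_a$ for which $a\in E$ and bit $a$ is 0. These remaining labels are independent and uniform on $Z$, and they do not affect $M_v$.

Reveal them in increasing order of index. The function $\rho^E_{j-1}$ is determined before the label of $z_{a_j}$ is revealed. By (2), at each such step, either $j-1$ witnesses that $E$ is good, or step $j$ is skewed with conditional probability at least $1/20$. Comparison with a binomial variable of mean at least $Q/100$ shows that $E$ is not good and has fewer than $Q/200$ skewed steps with probability at most $e^{-Q/800}$.

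*(c) The set $D$ is good.* Given $\sigma\in\mathcal E$, the edges $vz_a$ are exposed independently, each with probability at most $4/B$. Thus $|J\setminus D|\le8B^2$ except with probability $e^{-B^2}$. The number of zero bits in $J$ is binomial with mean $Q/4$, so it is at least $Q/5+8B^2$ except with probability $e^{-\Omega(Q)}$.

Given $J$, there are at most $(Q+1)^{8B^2}=e^{o(Q)}$ subsets that omit at most $8B^2$ of its elements. Apply (b) to each of these subsets and (a) to $D$. We obtain
$$\Pr[\mathcal E\text{ holds and }D\text{ is not good}]\le e^{-B^2}+e^{-\Omega(Q)}\le n^{-3}.$$
By Markov's inequality, the probability that $\mathcal E$ holds and $\Pr[D\text{ is good}\mid\sigma,\pi]<19/20$ is at most $20n^{-3}\le n^{-2}$.

*(d) Few identifiers are excluded.* Consider $(\sigma,\pi)$ for which $\mathcal E$ holds and $\Pr[D\text{ is good}\mid\sigma,\pi]\ge19/20$. For $0\le j<Q$, write $j'=\min(j,|D|)$ and $\rho_j=\rho^D_{j'}$. Given $\sigma$ and the auxiliary choices, $\pi$ is generated from $\Omega^D_{j'}$ by the same map with and without the extra neighbor. Hence
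$$\frac{\mu^\sigma_{v,u}(\pi)}{\mu^\sigma(\pi)}\ge\mathbf E[\rho_j(u)\mid\sigma,\pi].$$
This is an inequality because some values of $\Omega^D_{j'}$ may occur only with the extra neighbor. Averaging over $j$ gives
$$\frac{\mu^\sigma_{v,u}(\pi)}{\mu^\sigma(\pi)}\ge\frac1{4Q}\Pr\Bigl[\max_j\rho_j(u)\ge\tfrac14\ \Big|\ \sigma,\pi\Bigr].$$
The last probability has average at least $(19/20)^2>9/10$ over $u\in Z$. It is therefore at least $1/2$ for at least $4/5$ of the elements of $Z$, and $v$ excludes none of these. ∎

Since $g_in^{-2}\le\varepsilon/2$, Lemmas 5 and 6 give, for every $Z$ with $|Z|\ge\varepsilon n/g_i$,
$$\Pr[\text{some }v\in L_i\text{ excludes more than }|Z|/5\text{ elements of }Z]\le\varepsilon.\tag{3}$$

### 2.5 Many Gadgets in Parallel

A *cluster* consists of $K=B^4$ gadgets that share the hub and its labels and are otherwise disjoint and independent. Two vertices of level at most $t$ in different gadgets form an *ambiguous pair* if neither excludes the label of the other.

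**Lemma 7.** *With probability at least $1/2$, every set that contains a vertex of level at most $t$ from each gadget of the cluster contains an ambiguous pair.*

*Proof.* Suppose that the conclusion fails. Then some level $i\le t$ contains a set $I$ of at least $K/(t+1)\ge B^3$ vertices, from distinct gadgets, with no ambiguous pair. For $u\in[n]$, let $f(u)$ be the fraction of $I$ that excludes $u$. Each pair in $I$ accounts for at least one exclusion, so the average of $f(\sigma(v))$ over $v\in I$ is at least $0.49$. Consequently, $f(\sigma(v))\ge0.35$ for at least $|I|/5$ vertices $v\in I$.

Apply the sampling fact with $\gamma=0.05$ and $r=200\ell$ to obtain $v_1,\dots,v_r\in I$. Let $Z$ be the set of identifiers excluded by at least $0.3r$ of them. Then $Z$ contains every $u$ with $f(u)\ge0.35$, and $f\ge1/4$ on $Z$. Both of the following therefore hold:

- At least $|I|/5$ gadgets have a level-$i$ vertex whose label is in $Z$.
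- At least $|I|/16$ gadgets have a level-$i$ vertex that excludes more than $|Z|/5$ elements of $Z$.

We show that this is unlikely. There are at most $(t+1)n^r\le2^{201B^2}$ choices of $i$ and $v_1,\dots,v_r$. Fix one, and condition on the gadgets that contain these vertices. This determines $Z$ and leaves the other gadgets independent.

If $|Z|<\varepsilon n/g_i$, each other gadget has the first property with probability at most $\varepsilon$. Otherwise, by (3), each has the second property with probability at most $\varepsilon$. In either case at least $B^3/16-r\ge h:=\lceil B^3/20\rceil$ of them must have the property. The probability of this is at most
$$\binom Kh\varepsilon^h\le(20e/B)^h\le2^{-B^3/20}.$$
A union bound finishes the proof. ∎

### 2.6 Putting It All Together

**Theorem 1.** *Let $n$ be sufficiently large, and let $b,t\ge1$ be integers with $(b\lceil\log n\rceil)^{1400t}\le n$. For every randomized one-round algorithm with bandwidth $b$, there is an $n$-node graph on which node $n$ outputs a $t$-ruling set with probability at most $4/n$.*

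*Proof.* Take $R=\Gamma^4$ clusters that share one hub and are otherwise disjoint and independent. Each cluster is independently left *plain* with probability $1/2$. Otherwise it receives one *cross edge*, chosen uniformly among the pairs of vertices of level at most $t$ in different gadgets of that cluster.

There are at most $RK\Gamma\le\Gamma^6\le B^{672t}\le n^{0.48}$ vertices. So, with probability at least $1/2$, their labels are distinct and different from $n$. In that case the labels, the edges with bit 1 and the cross edges define a graph $G$ on $[n]$, in which all unused identifiers are isolated.

Suppose that the algorithm succeeds with probability at least $p$ on every graph. We can fix its coins so that, with probability at least $p/2$, the graph $G$ is defined and node $n$ outputs a $t$-ruling set of it.

Call an output *acceptable* for a plain cluster if it contains a vertex of level at most $t$ from each of the cluster's gadgets. Call it acceptable for any other cluster if it does not contain both ends of the cross edge. By (i), every vertex within $t$ hops of a tip in a plain cluster lies in the same gadget at level at most $t$. Hence a $t$-ruling set is acceptable for all clusters.

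Fix a typical hub labeling. We reveal all labels to the receiver, which also determines the messages of the unused identifiers.

First consider one cluster and a rule that sees only its labels and non-hub messages. Fix the labels, and consider messages that have probability $\mu$ when the cluster is plain and for which the conclusion of Lemma 7 holds. There are two cases.

- The output is not acceptable for a plain cluster. These messages then contribute $\mu/2$ to the error probability.
- The output contains an ambiguous pair. This pair is the cross edge with probability at least $1/(2K^2\Gamma^2)$. Given that cross edge, the gadgets are still independent, so the same messages have probability at least $\mu/(8Q)^2$. They contribute at least $\mu/(128Q^2K^2\Gamma^2)$ to the error probability.

By Lemma 7, every rule thus errs with probability at least
$$\eta=\frac1{256Q^2K^2\Gamma^2}.$$

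Next consider a rule that sees the labels and non-hub messages of all clusters. Given these data, the cross-edge choices of different clusters are independent. The conditional probability that the output is acceptable everywhere is at most the product of the best conditional success probabilities of the individual clusters. These factors are independent, and each has expectation at most $1-\eta$. So the rule succeeds with probability at most $(1-\eta)^R$.

The actual receiver also sees the messages of the hub. These take at most $2^{b\Gamma}$ values, and each fixed value defines one rule of the preceding kind. Since $\eta R=\Gamma^2/(256B^{14})\ge b\Gamma+\ell$, the receiver succeeds with probability at most $2^{b\Gamma}e^{-\eta R}\le1/n$.

Adding the probability that the hub labeling is not typical gives $p/2\le2/n$. ∎

Constant success probability therefore requires $b>n^{1/(1400t)}/\lceil\log n\rceil$. We have not tried to optimize the constant.

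## 3 $t$-Ruling Sets in One Round

The matching algorithm adapts the class-dependent vertex selection of [10] and the hierarchical sampling of [12]. It uses degrees in $G$ itself, so each node knows its class without communication.

Let $s=n^{1/t}$, and let $c(v)$ be the least $j\in[t]$ with $|N[v]|\le s^j$. Put $p_j=\min(1,3\ln n/s^{j-1})$. Shared randomness provides independent uniform values $h(v)\in[0,1]$.

> **Algorithm 1: One-round ruling set**
>
> 1. Each node $v$ broadcasts $c(v)$ and its neighbors $u$ with $h(u)\le p_{c(v)}$.
> 2. Each node computes $S=\{v:h(v)\le p_{c(v)}\}$ and outputs the lexicographically first MIS of $G[S]$.

**Theorem 2.** *With shared randomness, Algorithm 1 computes a $t$-ruling set w.h.p. in one round with bandwidth $O(n^{1/t}\log^2n)$.*

*Proof.* Each list has expected length at most $3s\ln n$. By Chernoff's bound, all lists have length $O(s\log n)$ except with probability $n^{-2}$.

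Let $u,v\in S$ be adjacent, with $c(v)\le c(u)$. Then $h(u)\le p_{c(u)}\le p_{c(v)}$, so $v$ lists $u$. Hence every node knows $G[S]$.

All nodes of class 1 belong to $S$. A node $v$ of class $j\ge2$ has $|N[v]|>s^{j-1}$. Except with probability $n^{-3}$, some $u\in N[v]$ has $h(u)\le p_j$. This node $u$ is either in $S$ or in a class larger than $j$. So, except with probability $n^{-2}$, every node reaches $S$ in at most $t-1$ hops. One more hop reaches the MIS. ∎

**Corollary 1.** *For $\log^3n\le b\le n$, the least radius achievable w.h.p. in one round with bandwidth $b$ and shared randomness is $\Theta(\log n/\log b)$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, take $t=\lceil4\log n/\log b\rceil$. Algorithm 1 then uses $O(b^{1/4}\log^2n)=O(b^{11/12})$ bits. ∎

## 4 3-Ruling Sets in Two Rounds

With a second round, nodes can spread their edges over the network before knowing which edges will be needed. Routing through random intermediaries and choosing a neighbor of least rank are standard tools. The idea of covering all nodes that share a neighbor by one of them also appears in [8].

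Shared randomness provides a uniformly random bijection $\mathrm{rank}:[n]\to[n]$. Let $m(v)$ be the node of least rank in $N[v]$. Each node $v$ also chooses an independent random permutation $\varphi_v$ of $[n]$.

> **Algorithm 2: Two-round 3-ruling set**
>
> 1. *Round 1.* Each node $v$ broadcasts $m(v)$. For each neighbor $u$, it also sends the pair $(v,u)$ to node $\varphi_v(u)$.
> 2. Each node groups the nodes by their value of $m$. It forms $S$ by taking the smallest identifier in each group.
> 3. *Round 2.* Each node broadcasts the pairs $(v,u)$ that it holds with $v\in S$.
> 4. Each node outputs the lexicographically first MIS of $G[S]$.

**Theorem 3.** *With shared randomness, Algorithm 2 computes a 3-ruling set w.h.p. in two rounds with bandwidth $O(\log^3n)$.*

*Proof.* Every node $v$ is within two hops of the representative of its group, through $m(v)$. All edges at $S$ are broadcast in Round 2, so the output is a 3-ruling set. Round 1 uses $O(\log n)$ bits per link.

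It remains to bound the load in Round 2. For each integer $q$, we have $\Pr[\mathrm{rank}(m(v))>q]\le e^{-q|N[v]|/n}$. So, except with probability $n^{-2}$, every $v$ satisfies
$$|N[v]|\le\frac{4n\ln n}{\mathrm{rank}(m(v))}.$$
The members of $S$ have distinct values of $m$. Therefore
$$\sum_{v\in S}\deg(v)\le4n\ln n\sum_{q=1}^n\frac1q=O(n\log^2n).$$
Given the ranks, a fixed node receives a pair from $v$ with probability $\deg(v)/n$, independently for different $v$. By Chernoff's bound, every node holds $O(\log^2n)$ pairs from $S$, except with probability $n^{-2}$. ∎

## 5 Conclusion

When the entire ruling set must be output, Theorems 1 and 3 give an exact round complexity for a wide range of radii. With shared randomness and bandwidth $c\log^3n$, for a sufficiently large constant $c$, exactly two rounds are needed for every $t$ with $3\le t=o(\log n/\log\log n)$.

Several questions remain. We do not know whether two rounds suffice for radius 2, or for constant radius with $O(\log n)$ bandwidth. The one-round bandwidth for fixed $t$ is $n^{\Theta(1/t)}$, but the constant in the exponent is open. Our lower bound also does not cover the weaker requirement that each node learn only whether it is itself in the ruling set.
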